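# Scaled Extensions Compete with Every Linear Program for Extensive-Form Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina, Ling, Fang and Sandholm showed that in two-player games without chance moves, the polytope $\Xi$ of correlation plans is a chain of scaled extensions of simplexes. We give a decomposition algorithm for all perfect-recall games, with chance moves and any number of players, and prove that it competes with every linear program. Consider a game with $n$ players and $N$ nodes, and suppose that some linear program with $s$ inequalities approximates $\Xi$ to within a small constant times $\epsilon/(n\log^2N)$. Without being given that program, our algorithm builds in time $2^{(n\log(Ns)/\epsilon)^{O(1)}}$ a chain that maps into $\Xi$ and retains a $1-\epsilon$ fraction of every entry of every plan. This yields a regret minimizer with feasible iterates. The decomposition is exact and polynomial on two-player games without chance moves. We also characterize, by an excluded-minor condition, the classes of games whose correlation plans have quasi-polynomial approximations. These include games with spatial private information in which every exact linear or semidefinite description has size $2^{N^{\Omega(1)}}$.

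## 1 Introduction

An optimal *extensive-form correlated equilibrium* (EFCE) maximizes a linear function over the polytope $\Xi$ of correlation plans, subject to incentive constraints. The problem is tractable for two players without chance moves and NP-hard in general (von Stengel & Forges, 2008). In the tractable case, Farina et al. (2019) expressed $\Xi$ as a chain of *scaled extensions* of simplexes. Such a chain is more useful than a list of inequalities, because it turns regret minimizers for simplexes into a regret minimizer for $\Xi$.

Later work found further sufficient conditions for a small chain. Farina & Sandholm (2020) covered two-player *triangle-free* games, which include those with public chance moves. The correlation DAG of Zhang et al. (2022) allows private chance moves and more players, with a size bound exponential in the number of private states per public state. These constructions are exact, so they cannot help in games where all exact descriptions of $\Xi$ are large. They also leave open whether a general linear program can succeed where every chain fails.

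In this paper, we show that for approximating $\Xi$ it cannot, up to a quasi-polynomial loss in size and a polylogarithmic loss in accuracy for any fixed number of players. We give one algorithm for every perfect-recall game, and bound its running time in terms of the smallest linear program that approximates $\Xi$ (Theorem 1). The link is a parameter of the information structure: the size of the largest shallow clique minor among information sets at which actions can be chosen independently. A large minor rules out small linear programs, and the absence of one yields a small chain. We obtain a regret minimizer (Theorem 2) and a necessary and sufficient condition for quasi-polynomial approximation of $\Xi$ (Theorem 3).

For games with one move per player, the ingredients are known from graph algorithms. Excluded shallow minors give separators (Plotkin et al., 1994; Bousquet et al., 2025). Discarding a thin random set of vertices gives approximation schemes (Baker, 1994; Dvořák, 2016; Romero et al., 2021). Minors give lower bounds for correlation polytopes of graphs (Aboulker et al., 2019). The new difficulty is sequential play. Fixing the action at an information set exposes its successors, and these can reconnect what had just been separated. Our main technical step (Lemma 3) shows that this cannot happen many times unless $\Xi$ itself is hard to describe.

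## 2 Preliminaries

We consider finite perfect-recall games with $n\ge2$ players, chance moves, and $N$ nodes. Every player has an information set. Every information set $I$ has at least two actions, since forced moves can be removed. Logarithms are binary, and $\lambda:=1+\lceil\log N\rceil$.

A *sequence* is a pair $(I,a)$ with $a$ an action at $I$, or the empty sequence $\varnothing$. The *parent sequence* $\sigma(I)$ is the last sequence of the owner of $I$ on the way to $I$, and $I$ is a *child* of $\sigma(I)$. We call $I$ an *ancestor* of $I'$, and $I'$ a *descendant* of $I$, if $I=I'$ or both have the same owner, who passes through $I$ on the way to $I'$. For a set $C$ of information sets, $D(C)$ is the set of their descendants, and $w(C):=|D(C)|$ is the *weight* of $C$.

Two information sets of different players are *connected* if some path from the root meets both. This defines a graph $G$ on the information sets. By perfect recall,

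$$\text{if $I$ and $J$ are connected, then every ancestor of $I$ is connected to every ancestor of $J$.}\tag{1}$$

### 2.1 Polytope of Correlation Plans

A *pure profile* $\pi$ selects an action at every information set. It *plays* $(I,a)$ if it selects $a$ at $I$ and plays $\sigma(I)$; it always plays $\varnothing$. We call $I$ *live* under $\pi$ if $\pi$ plays $\sigma(I)$.

A tuple $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ of sequences, one per player, is *relevant* if the information sets of its nonempty sequences are pairwise connected. Let $\xi^\pi$ be the vector indexed by relevant tuples whose entry is $1$ if $\pi$ plays the whole tuple and $0$ otherwise. The polytope of correlation plans is $\Xi:=\operatorname{conv}\{\xi^\pi\}$ (von Stengel & Forges, 2008; Farina et al., 2020). We write $\mathcal V$ for the set of nonnegative vectors in the affine hull of $\Xi$.

### 2.2 Extensive-Form Correlated Equilibria

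For a terminal node $z$, let $u_i(z)\in[0,1]$ be the utility of Player $i$, $p(z)$ the product of the chance probabilities, and $\boldsymbol\sigma(z)$ the tuple of last sequences. Let $Z_I$ and $Z_\sigma$ be the sets of terminal nodes that follow $I$ and $\sigma$.

A deviation of Player $i$ consists of a trigger $\sigma^*=(I,a)$ and a sequence-form strategy $y$ with $y[\sigma(I)]=1$. Its *gain* is

$$g(\xi)=\sum_{z\in Z_I}p(z)u_i(z)\,y[\sigma_i(z)]\,\xi[\sigma^*,\boldsymbol\sigma_{-i}(z)]-\sum_{z\in Z_{\sigma^*}}p(z)u_i(z)\,\xi[\boldsymbol\sigma(z)].\tag{2}$$

A plan $\xi\in\Xi$ is an *$\epsilon$-EFCE* if all gains are at most $\epsilon$. An EFCE is a $0$-EFCE.

### 2.3 Scaled Extensions, Lifts and Regret

For a linear function $h$ that is nonnegative on $\mathcal X$, Farina et al. (2019) define the *scaled extension*

$$\mathcal X\triangleleft^h\mathcal Y:=\{(x,y):x\in\mathcal X,\ y\in h(x)\mathcal Y\}.$$

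A *chain* is a set $\{1\}\triangleleft^{h_1}\mathcal X_1\triangleleft^{h_2}\cdots\triangleleft^{h_m}\mathcal X_m$ in which each $\mathcal X_j$ is a simplex or $\{1\}$.

**Definition 1.** Let $\epsilon\in(0,1)$. An *$\epsilon$-decomposition* of $\Xi$ is a chain $\mathcal X$ with a linear map $P$ such that

- $P\mathcal X\subseteq\Xi$, and
- for every $\xi\in\Xi$, some $x\in\mathcal X$ satisfies $Px\ge(1-\epsilon)\xi$ in every entry.

It is *exact* if $P\mathcal X=\Xi$. Its *size* is the number of coordinates of $\mathcal X$ plus the number of nonzero coefficients of $P$ and the $h_j$.

The *distance* between two sets always means Hausdorff distance in the $\ell_\infty$ norm. The next lemma is proved in Appendix A.

**Lemma 1.** *We have $Px=(1-\epsilon)\xi+\epsilon\zeta$ with $\zeta\in\mathcal V$ in Definition 1. On $\mathcal V$, all entries lie in $[0,1]$ and all gains lie in $[-1,1]$. In particular, $P\mathcal X$ is within distance $\epsilon$ of $\Xi$.*

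A polytope has a *linear lift* of size $s$ if it is a linear image of a polytope with at most $s$ facets. It has a *semidefinite lift* of size $s$ if it is a linear image of an affine section of the cone of $s\times s$ positive semidefinite matrices. A decomposition of size $s$ gives a linear lift of $P\mathcal X$ of size $s$.

The *regret* of decisions $\xi^1,\dots,\xi^T\in\Xi$ against loss vectors $\ell^1,\dots,\ell^T$ is $R^T:=\max_{\xi\in\Xi}\sum_t\langle\ell^t,\xi^t-\xi\rangle$.

## 3 Query Trees: Building Feasible Plans by Scaled Extensions

In this section, we describe a family of chains that map into $\Xi$ in every game. They are AND/OR search trees (Dechter & Mateescu, 2007). The correlation DAG of Zhang et al. (2022) likewise alternates between fixing actions and separating independent parts.

An *assignment* $\rho$ is a set of sequences that contains $\varnothing$, has at most one sequence per information set, and contains $\sigma(I)$ whenever it contains some $(I,a)$. Its *frontier* consists of the unassigned information sets whose parent sequence is in $\rho$. Fix a default action at every information set.

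**Definition 2.** A *query tree* is a finite tree with nodes labeled $(\rho,C)$, where $C$ is a subset of the frontier of $\rho$. The root has $\rho=\{\varnothing\}$ and $C$ equal to the whole frontier. The leaves are the nodes with $C$ empty. Every other node performs one of three operations.

- **Query** an $I\in C$. There is one child for each action $a$. It adds $(I,a)$ to $\rho$ and replaces $I$ in $C$ by the children of $(I,a)$.
- **Freeze** one of a list of sets $X_1,\dots,X_m\subseteq C$. Child $j$ removes $X_j$ from $C$. It adds to $\rho$ the default action at each member of $X_j$ and, recursively, at each child of a newly added sequence.
- **Split.** There is one child $(\rho,C')$ for each connected component $C'$ of $G[C]$.

A query tree defines a chain $\mathcal X$ with one coordinate $x[u]$ per node, equal to $1$ at the root. The children of a query or freeze node $u$ are filled in by a scaled extension with a simplex, using $h(x)=x[u]$. Each child of a split node $u$ is filled in by a scaled extension with $\{1\}$, using the same $h$.

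A node *completes* a relevant tuple $\boldsymbol\sigma$ if its assignment contains all of $\boldsymbol\sigma$ and no assignment above it does. Define

$$(Px)[\boldsymbol\sigma]:=\sum_{u\text{ completes }\boldsymbol\sigma}x[u].$$

A $0/1$ point of $\mathcal X$ is called *pure*, and it *reaches* the nodes where it equals $1$.

**Proposition 1.** *For every pure $x$, some pure profile $\pi_x$ agrees with the assignments of all nodes reached by $x$, and $Px=\xi^{\pi_x}$. Consequently $P\mathcal X\subseteq\Xi$.*

The proof is in Appendix B. It remains to find a small query tree that freezes each information set rarely.

## 4 Unrolling the Correlation Plans of an Arbitrary Game

### 4.1 Example

Take the grid graph on $[m]\times[m]\times[2]$ and give one side of its bipartition to each of two players. Chance selects an edge. Each player learns only her own endpoint and then makes one binary move. The graph $G$ is the grid, and $N=\Theta(m^2)$.

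For each residue $j$ modulo $L$, let $X_j$ contain the vertices whose first or second coordinate is congruent to $j$. Freeze one of these sets, split, and query all of the at most $2L^2$ vertices in each component. Every vertex is frozen for at most two of the $L$ choices, so averaging over $j$ retains a $1-4/L$ fraction of any plan. This is the shifting technique of Baker (1994).

Two things go wrong in general. First, a poorly informed player can bring all information sets within a short distance of one another, so some of them must be queried before anything is frozen. Second, a query replaces a vertex by its children, which may be numerous and may be connected to all its former neighbors.

### 4.2 An Obstruction that Is Absent Whenever a Small Linear Program Exists

**Definition 3.** A set $F$ of information sets is *parallel* if all its members are live under a single pure profile and none is an ancestor of another.

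For an integer $r\ge1$, let $\kappa(r)$ be the largest $k$ such that some parallel set contains $k$ disjoint subsets, pairwise joined by edges of $G$, each inducing a connected graph of radius at most $r$. We call these subsets *branch sets*.

Let $d$ be the largest diameter of a connected graph $G[F]$ with $F$ parallel.

Thus $\kappa(r)$ is the size of the largest depth-$r$ clique minor on a parallel set. Every frontier is parallel. The actions on a parallel set can be varied independently without making any member unreachable. This lets us embed the maximum cut problem in $\Xi$ (Appendix C).

**Proposition 2.** *There is an absolute constant $c$ such that $\kappa(r)\le c(\log 2s)^c$ in either of the following cases:*

1. *some polytope within distance $1/(100r)$ of $\Xi$ has a linear lift of size $s$;*
2. *$\Xi$ has a semidefinite lift of size $s$.*

### 4.3 An Algorithm that Decomposes $\Xi$ in Every Game

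The sets to be frozen come from the standard ball-growing method (Awerbuch, 1985), combined with multiplicative weights. Appendix D includes a proof.

**Lemma 2.** *Given a graph $H$ with at most $N$ vertices and an integer $L\ge\lambda$, one can compute vertex sets $X_1,\dots,X_L$ in time polynomial in $N$ and $L$ such that*

- *every vertex lies in at most $3\lambda$ of the sets, and*
- *every component of every $H-X_j$ lies in a ball of radius $L$ of $H$.*

*If all components of $H$ have diameter at most $L$, the sets are empty.*

To avoid any dependence on the depth of the game, we use heavy paths (Sleator & Tarjan, 1983). For each nonempty sequence with children, fix a child of maximum weight and call it *heavy*. To *probe* $I$ is to query $I$, then query the heavy child of the sequence just added, and continue until the added sequence has no children. The outcome of a probe is determined by its last sequence, so there are at most $N$ outcomes.

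The algorithm has parameters

$$L:=\lceil 6n\lambda^2/\epsilon\rceil,\qquad k\ge2,\qquad M:=72k^4(L+1)\lambda.$$

It splits the root and calls the following procedure on each child. Each instruction is carried out separately on every branch, and a branch stops when $C$ is empty.

**Unroll$(\rho,C)$.**

- If $G[C]$ is a star, possibly a single vertex, query its center. Then split and call Unroll on each child. We call this a *star step*.
- Otherwise, fix $W:=w(C)$ and run a *stage*:
  1. While the current graph $G[C]$ has a ball of radius $L$ and weight more than $2W/3$, perform a *round*. Take a breadth-first tree of the ball, rooted at its center. Its *core* is the set of vertices whose subtree has weight at least $W/M$. Probe every vertex of the core.
  2. Freeze one of the sets given by Lemma 2 for the current graph $G[C]$. Then split and call Unroll on each child.

We try $k=2,3,\dots$, abandoning an attempt as soon as a stage begins its $M$-th round on some branch. The following lemma shows that the search ends by $k=\kappa(3L)+1$.

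**Lemma 3.** *If a stage begins $M$ rounds along one branch, then $\kappa(3L)\ge k$.*

For a fixed graph from which vertices are deleted, a statement of this kind follows from Bousquet et al. (2025, Theorem 4). Here the $M$ balls lie in different frontiers, and the minor must be moved onto a single parallel set. Appendix D proves Lemma 3 and derives our main result.

**Theorem 1.** *For every perfect-recall game and every $\epsilon\in(0,1)$, the deterministic algorithm above returns an $\epsilon$-decomposition of $\Xi$, with the following guarantees.*

1. *The running time and the size are at most $2^{O(\kappa(3L)^8L^3\lambda^4)}$.*
2. *Suppose that some polytope within distance $1/(300L)$ of $\Xi$ has a linear lift of size $s$, or that $\Xi$ has a semidefinite lift of size $s$. Then the running time and the size are at most*
$$2^{(n\log(Ns)/\epsilon)^{O(1)}}.$$
3. *The decomposition is exact if $L\ge d$. In particular, if $\Xi$ has a linear or semidefinite lift of size $s$, then it has an exact decomposition of size $2^{(n(d+1)\log(Ns))^{O(1)}}$.*
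4. *In two-player triangle-free games, including all two-player games without chance moves, the decomposition is exact and the running time is polynomial in $N$.*

*All implied constants are absolute.*

The regret construction of Farina et al. (2019, Proposition 1) applies to our chain, but its bound grows with the size of the chain. Exponential weights, implemented as in Farina et al. (2022), avoids this dependence (Appendix E).

**Theorem 2.** *For every perfect-recall game and every $\epsilon\in(0,1)$, there is a regret minimizer whose iterates lie in $\Xi$ and whose iterations take a number of arithmetic operations linear in the size of the decomposition of Theorem 1. Against linear losses bounded by $1$ in absolute value on $\mathcal V$, it satisfies*

$$R^T\le2\epsilon T+O\big(\sqrt{NT}\,\log(N/\epsilon)\big).$$

*The term $2\epsilon T$ is absent when the decomposition is exact.*

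By Lemma 1, the admissible losses include all convex combinations of gains (2) and all vectors of $\ell_1$ norm at most $1$.

**Corollary 1.** *Fix a linear objective with nonnegative coefficients, such as social welfare. In time polynomial in the input length and the bounds of Theorem 1, one can compute an $\epsilon$-EFCE whose value is at least $1-\epsilon$ times that of the best EFCE.*

*Proof.* Maximize the value of $Px$ over those $x\in\mathcal X$ for which all gains are at most $\epsilon$. This is a linear program, and its constraints can be separated by one best-response computation per trigger. If $\xi$ is an optimal EFCE, the point $(1-\epsilon)\xi+\epsilon\zeta$ of Lemma 1 is feasible and has the required value. ∎

## 5 Games that Admit Quasi-Polynomial Decompositions

We now identify the classes of games on which the algorithm is a quasi-polynomial approximation scheme. Here *quasi-polynomial* means $2^{(\log N/\epsilon)^{O(1)}}$, with constants that may depend on the class. The proofs for this section are in Appendix F.

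**Theorem 3.** *For any class of perfect-recall games with a bounded number of players, the following are equivalent.*

- *(a) $\kappa(r)\le(r\log N)^{O(1)}$ for all $r\ge1$.*
- *(b) For every $\epsilon$, an $\epsilon$-decomposition can be computed in quasi-polynomial time.*
- *(c) For every $\epsilon$, some polytope within distance $\epsilon$ of $\Xi$ has a linear lift of quasi-polynomial size.*

*They imply:*

- *(d) For every $\epsilon$, a deterministic regret minimizer for $\Xi$ attains $R^T/T\le\epsilon$ against losses of $\ell_1$ norm at most $1$, in quasi-polynomial total time.*

*If, for some $\alpha>0$ and all large $m$, 3-SAT on inputs of length $m$ requires circuits of size $2^{m^\alpha}$, then (d) is equivalent to the other three.*

Condition (a) holds if the graphs on parallel sets are planar or exclude any fixed minor. It also holds when private information is spatial.

**Proposition 3.** *Suppose that each information set is given an axis-parallel cube in $\mathbb R^\nu$, that connected information sets have intersecting cubes, and that no point lies in the cubes of more than $b$ members of a parallel set. Then $\kappa(r)\le b(6r+4)^\nu$.*

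For example, let chance draw a location in $\mathbb R^\nu$. Before each move, a player learns which cube of a partition contains the location. Her partition refines her previous one and may depend on all she has seen and done. She also receives at most $\beta$ other bits during play, on a fixed schedule. Under a fixed pure profile, a point and a string of $\beta$ bits determine a single line of her information sets, so $b\le n2^\beta$. For fixed $n$ and $\nu$ and $\beta=O(\log\log N)$, Corollary 1 therefore takes quasi-polynomial time, whatever the number of moves or private states.

Exact methods cannot achieve this. The game of Section 4.1 satisfies Proposition 3 with $\nu=2$ and $b=8$, using half-open squares of side $2$. In that game, the unions of row $i$ of the first layer with column $i$ of the second, for $i\in[m]$, are branch sets of a clique minor. By Proposition 2, every linear or semidefinite lift of $\Xi$, including the correlation DAG, has size $2^{N^{\Omega(1)}}$.

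## 6 Conclusions

We gave a decomposition by scaled extensions for every perfect-recall game. It has quasi-polynomial size on exactly those classes of games whose correlation plans can be approximated by quasi-polynomial linear programs, and it supports regret minimization with feasible iterates.

The result has limits. Its exponents are large, and we make no claim of practical speed. On two-player games without chance moves, it gives a polynomial-size lift, whereas Farina et al. (2019) need no auxiliary coordinates. Finally, our comparison between exact chains and exact lifts depends on the diameter $d$, and we do not know whether that dependence can be removed.

## A Proof of Lemma 1

The vector $\zeta:=(Px-(1-\epsilon)\xi)/\epsilon$ is a nonnegative affine combination of points of $\Xi$, so $\zeta\in\mathcal V$.

Every affine identity on $\Xi$ holds on $\mathcal V$. Thus every $\zeta\in\mathcal V$ satisfies $\zeta[\varnothing,\dots,\varnothing]=1$ and

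$$\sum_a\zeta[(I,a),\boldsymbol\sigma_{-i}]=\zeta[\sigma(I),\boldsymbol\sigma_{-i}]$$

whenever the tuples on the left are relevant. The tuple on the right is then relevant by (1). By nonnegativity, replacing a sequence by $\varnothing$ cannot decrease an entry. Hence all entries are at most $1$, and $\|Px-\xi\|_\infty=\epsilon\|\zeta-\xi\|_\infty\le\epsilon$.

For the same reason, the two sums in (2), evaluated at $\zeta$, are nonnegative and at most

$$\sum_zp(z)\,y[\sigma_i(z)]\,\zeta[\varnothing,\boldsymbol\sigma_{-i}(z)]\qquad\text{and}\qquad\sum_zp(z)\,\zeta[\boldsymbol\sigma(z)],$$

respectively. On $\Xi$, each of these is the total probability of all terminal nodes. Both therefore equal $1$ on $\mathcal V$. ∎

## B Proof of Proposition 1

Write $(\rho_u,C_u)$ for the label of $u$. Below $u$, only members of $D(C_u)$ are assigned. Two reached nodes either lie on one branch or diverge at a split, whose children have disjoint sets $D(C)$. So the assignments of the reached nodes are consistent. Let $\pi_x$ be any pure profile extending them.

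Fix a relevant tuple $\boldsymbol\sigma$. The all-empty tuple is completed only by the root, so assume $\boldsymbol\sigma$ is not all-empty. If $\pi_x$ does not play $\boldsymbol\sigma$, then no reached node completes it.

Suppose that $\pi_x$ plays $\boldsymbol\sigma$. For a reached node $u$, let $U_u$ be the set of information sets of $\boldsymbol\sigma$ that are unassigned in $\rho_u$. Call $u$ *pending* if $U_u$ is nonempty and contained in $D(C_u)$. The root is pending, and so is every node strictly above a reached node that completes $\boldsymbol\sigma$. No leaf is pending. Consider a pending node $u$.

- If $u$ is a query or freeze node, it has exactly one reached child $u'$. The members of $U_u$ are live under $\pi_x$, so each is either assigned at $u'$ or lies in $D(C_{u'})$. Hence $u'$ either completes $\boldsymbol\sigma$ or is pending.
- If $u$ is a split node, the ancestors in $C_u$ of the members of $U_u$ are pairwise connected, by (1). They lie in one component. Hence exactly one child is pending, and none completes $\boldsymbol\sigma$.

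Following pending nodes from the root thus leads to exactly one reached node that completes $\boldsymbol\sigma$, and there is no other. This proves $Px=\xi^{\pi_x}$.

Finally, any $x\in\mathcal X$ is an average of pure points. To see this, independently select at each query or freeze node $u$ with $x[u]>0$ the child $u'$ with probability $x[u']/x[u]$. Therefore $P\mathcal X\subseteq\Xi$. ∎

## C Proof of Proposition 2

The *cut vector* of a subset of $[k]$ has one entry for each pair $i<j$, equal to $1$ if the subset contains exactly one of $i,j$ and $0$ otherwise. We use two published results. For some $c_0>0$ and all sufficiently large $k$:

- If a polytope contains all cut vectors and has integrality gap less than $3/2$ for maximum cut on $k$ vertices, then its linear lifts have size at least $2^{k^{c_0}}$ (Kothari et al., 2017, Corollary 1.3).
- Semidefinite lifts of the convex hull of the cut vectors have size at least $2^{k^{c_0}}$ (Lee et al., 2015).

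Let $k=\kappa(r)$, witnessed by a parallel set $F$ and branch sets $B_1,\dots,B_k$ with centers $I_1,\dots,I_k$. For $I\in F$, let $\chi_I$ be the coordinate of $\xi$ whose only nonempty sequence is the default action at $I$. For an edge $e=IJ$ of $G[F]$, let $\chi_{IJ}$ be the coordinate whose nonempty sequences are the default actions at $I$ and $J$. Set

$$\delta_e:=\chi_I+\chi_J-2\chi_{IJ}.$$

At every $\xi^\pi$, the value of $\delta_e$ is the indicator of $\chi_I\ne\chi_J$.

Every pattern $(\chi_I)_{I\in F}\in\{0,1\}^F$ is attained by some $\xi^\pi$. Indeed, start from a profile under which $F$ is live and change its actions on $F$. All members stay live, because none is an ancestor of another.

For $i<j$, fix a path from $I_i$ to $I_j$ consisting of at most $r$ edges in $B_i$, one crossing edge $e_{ij}$, and at most $r$ edges in $B_j$. Define a linear map $\Lambda$ by

$$(\Lambda\xi)_{ij}:=\delta_{e_{ij}}-\sum_{e\text{ on the path},\ e\ne e_{ij}}\delta_e.$$

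Each row of $\Lambda$ has $\ell_1$ norm at most $4(2r+1)\le12r$. By the triangle inequality, $(\Lambda\xi^\pi)_{ij}$ is at most the indicator of $\chi_{I_i}\ne\chi_{I_j}$. Equality holds when all subtracted terms vanish, in particular when $\chi$ is constant on each branch set. Hence $\Lambda\Xi$ contains every cut vector, and

$$\max_{\xi\in\Xi}\langle\omega,\Lambda\xi\rangle=\operatorname{maxcut}(\omega)\qquad\text{for all edge weights }\omega\ge0.\tag{3}$$

In case 1, let $\mathcal K$ be the approximating polytope. Then $\Lambda\mathcal K$ is within distance $0.12$ of $\Lambda\Xi$. The polytope

$$\Lambda\mathcal K+[-0.12,0.12]^{\binom k2}$$

contains all cut vectors and has a linear lift of size $s+k^2$. For weights summing to $1$, its optimum is at most $\operatorname{maxcut}(\omega)+0.24$. Since $\operatorname{maxcut}(\omega)\ge1/2$, its integrality gap is at most $1.48$. So $s+k^2\ge2^{k^{c_0}}$ for large $k$.

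In case 2, each $\delta_e$ is nonnegative on $\Xi$. Setting all subtracted terms to zero therefore defines a face, which $\Lambda$ maps onto the convex hull of the cut vectors. Adding these equations to the lift does not change its size. So $s\ge2^{k^{c_0}}$ for large $k$.

Either inequality gives the claim. ∎

## D Analysis of the Decomposition Algorithm

### D.1 Proof of Lemma 2

If all components have diameter at most $L$, return empty sets. Otherwise put $\theta:=\lambda/L\le1$, and give every vertex price $1$. Write $\mu(\cdot)$ for total price.

To construct $X_j$, start with the whole graph and repeat the following until no vertex remains. Choose a remaining vertex $v$ of maximum price, and let $B_t$ be its ball of radius $t$ in the remaining graph. Take the least $t\ge0$ with $\mu(B_{t+1})\le(1+\theta)\mu(B_t)$. Add $B_{t+1}\setminus B_t$ to $X_j$, and remove $B_{t+1}$.

By minimality of $t$,

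$$2^{\theta t}\mu(v)\le(1+\theta)^t\mu(v)\le\mu(B_t)\le N\mu(v),$$

so $t\le L$. The selected balls $B_t$ are the components of $H-X_j$, and $\mu(X_j)$ is at most $\theta$ times the total price.

Double the prices on $X_j$ before constructing the next set. After $L$ sets, the total price is at most $N(1+\theta)^L\le Ne^\lambda\le2^{3\lambda}$. Hence no price was doubled more than $3\lambda$ times. ∎

### D.2 Proof of Lemma 3

We sample paths of low congestion in order to embed a subdivided clique. Korhonen & Lokshtanov (2024) use such sampling to find induced minors in a fixed graph.

Fix the branch. Let $\Omega:=D(C)$ at the start of the stage, so that $|\Omega|=W$. For $t\in[M]$, let $\mathcal T_t$ be the tree of round $t$ and $V_t$ its vertex set. Put $V:=\bigcup_tV_t$. All members of $V$ are live under any profile that extends the assignment at the start of round $M$. The cores are pairwise disjoint, because a probed information set is assigned and never returns to the frontier.

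**Step 1: each member of $V$ has at most $\lambda$ ancestors in $V$.** Let $I,I'\in V$, with $I$ a proper ancestor of $I'$. Then $I$ was queried in a probe that finished while $I'$ was still unassigned. Let $J$ be the last information set of that probe that is an ancestor of $I'$.

Since $I'$ is live, it descends from a child $J'$ of the sequence chosen at $J$. This child is not heavy, or the probe would have queried it. Therefore

$$w(I')\le w(J')\le w(J)/2\le w(I)/2.$$

Weights lie between $1$ and $N$, which proves the claim.

**Step 2: random paths have low congestion.** Each $J\in D(V_t)$ has a unique ancestor in $V_t$. Let $Q_t(J)$ be the path in $\mathcal T_t$ from the root to that ancestor. It has at most $L+1$ vertices. For $J\in\Omega\setminus D(V_t)$, let $Q_t(J)$ be empty.

Fix $I\in V$. If $I\in V_t$, the number of $J$ with $I\in Q_t(J)$ is the weight of the subtree of $I$ in $\mathcal T_t$. This is less than $W/M$ unless $I$ is in the core, which happens for at most one $t$. So, for independent uniform $t\in[M]$ and $J\in\Omega$,

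$$\Pr[I\in Q_t(J)]\le2/M.\tag{4}$$

**Step 3: sampling a subdivided clique.** Let $H$ be the complete graph on $[k]$ with every edge subdivided once. For each vertex $v$ of $H$, draw $t_v\in[M]$ uniformly and independently. Given these indices, draw independently for each edge $e=vv'$ a uniform element

$$J_e\in D(V_{t_v})\cap D(V_{t_{v'}}).$$

The intersection has more than $W/3$ elements, since both sets lie in $\Omega$ and have more than $2W/3$. For each endpoint $v$ of $e$, call $Q_{t_v}(J_e)$ the *leg* $(v,e)$. There are fewer than $2k^2$ legs.

Consider legs $(v,e)$ and $(v',e')$ with $v\ne v'$ and $e\ne e'$. We bound the probability that the first contains an ancestor of a vertex of the second. Every value of $(t_v,J_e,t_{v'},J_{e'})$ has probability at most $M^{-2}(3/W)^2$. At the cost of a factor $9$, we may therefore treat these four variables as independent and uniform on $[M]$ and $\Omega$.

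Condition on the second leg. By Step 1, its vertices have at most $(L+1)\lambda$ ancestors in $V$. By (4), and restoring the factor $9$, the probability in question is at most

$$\frac{18(L+1)\lambda}{M}=\frac1{4k^4}.$$

There are fewer than $4k^4$ ordered pairs of legs. We can thus fix an outcome in which

$$\text{if leg $(v,e)$ contains an ancestor of a vertex of leg $(v',e')$, then $v=v'$ or $e=e'$.}\tag{5}$$

**Step 4: moving to one parallel set.** Let $U$ be the union of the legs. Map each $I\in U$ to its earliest ancestor $\phi(I)$ in $U$. The set $F:=\phi(U)$ is parallel. By (1), $\phi$ maps edges of $G[U]$ to edges of $G[F]$.

For a vertex $v$ of $H$, let $B_v$ be the image under $\phi$ of all legs $(v,e)$. These legs share their first vertex, so $G[B_v]$ is connected and has radius at most $L$. We claim that, for $v\ne v'$, the sets $B_v$ and $B_{v'}$ intersect exactly when $vv'$ is an edge of $H$.

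If $e=vv'$ is an edge, the last vertices of its two legs are both ancestors of $J_e$, so they have the same image. Conversely, let $I\in B_v\cap B_{v'}$. Since $I\in U$, it lies on some leg $(v'',e'')$. It is an ancestor of a vertex on a leg at $v$, so (5) implies that $v$ is an endpoint of $e''$. The same holds for $v'$, which proves the claim.

In particular, $B_1,\dots,B_k$ are disjoint. For $i<j$, let $v$ be the vertex subdividing $ij$, and take a shortest path in $G[B_v]$ from $B_v\cap B_i$ to $B_v\cap B_j$. It has at most $2L$ edges. Its interior avoids all of $B_1,\dots,B_k$ and the paths chosen for other pairs. Add this interior to $B_i$.

The resulting $k$ subsets of $F$ are disjoint, pairwise joined by edges, and of radius at most $3L$. Hence $\kappa(3L)\ge k$. ∎

### D.3 Proof of Theorem 1

**Number of stages.** When the rounds of a stage end, every ball of radius $L$ has weight at most $2W/3$. By Lemma 2, so does every component passed to a recursive call. Weights never increase along a branch. A branch therefore contains at most $1+\log_{3/2}N\le2\lambda$ stages.

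**Accuracy.** Proposition 1 gives $P\mathcal X\subseteq\Xi$. Fix a pure profile $\pi$. Draw a random pure point $x$ by following $\pi$ at every query node and choosing uniformly and independently at every freeze node.

Let $(I,a)$ be a sequence played by $\pi$. The reached nodes $u$ with $I\in D(C_u)$ form a path. The path ends when $I$ is queried, in which case $\pi_x$ plays $(I,a)$, or when the ancestor of $I$ in $C_u$ is frozen. It contains at most $2\lambda$ freeze nodes, and each freezes that ancestor with conditional probability at most $3\lambda/L$.

So $\pi_x$ fails to play $(I,a)$ with probability at most $6\lambda^2/L\le\epsilon/n$. A union bound over the sequences of a tuple gives

$$P\,\mathbb E[x]=\mathbb E[\xi^{\pi_x}]\ge(1-\epsilon)\xi^\pi.$$

Taking convex combinations proves that $(\mathcal X,P)$ is an $\epsilon$-decomposition.

**Part 1.** Consider first the subtree generated from one call by consecutive star steps, which we call a *run*. The center of a star is the only member of $C$ that belongs to its owner. All information sets of that player queried later on the branch therefore descend from it. Thus an assignment in the run is determined by the last sequence added for each player.

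Distinct query outcomes in a run have distinct assignments: one strictly extends the other, or they diverge at a query, or they diverge at a split and then assign different information sets. Hence a run has at most $N^n$ query outcomes and $O(N^{n+1})$ nodes.

Now consider a stage. The subtrees at a given depth of a breadth-first tree have total weight at most $W$. A core therefore has at most $(L+1)M$ vertices, and a stage makes at most $q:=(L+1)M^2$ probes along any branch. Each probe creates at most $N$ nodes. The final freeze and split create $O(LN)$ nodes.

A branch has at most $2\lambda$ stages and $2\lambda+1$ runs. The logarithm of the number of nodes is therefore

$$O\big(\lambda\,(q\log N+n\log N+\log L)\big)=O(k^8L^3\lambda^4).$$

This also bounds every abandoned attempt. Building a node and its column of $P$ takes time polynomial in $N^n$ and $L$, which the bound absorbs. By Lemma 3, some attempt with $k\le\kappa(3L)+1\le2\kappa(3L)$ succeeds.

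**Part 2.** Apply Proposition 2 with $r=3L$ and substitute in part 1.

**Part 3.** Every set $C$ is parallel. If $L\ge d$, Lemma 2 therefore returns empty sets at every stage. The accuracy argument then shows that $\pi_x$ plays every sequence played by $\pi$. The two profiles thus play the same sequences, so $Px=\xi^\pi$. For the size bound, apply part 2 with $\epsilon=1/(d+2)$.

**Part 4.** A two-player game is triangle-free if, for all sequences $\sigma_1$ and $\sigma_2$ of the two players, the graph on their children has no path on four vertices. Games without chance moves are triangle-free (Farina & Sandholm, 2020, Definition 3 and Theorem 1).

We claim that in every call, the members of $C$ belonging to the same player share a parent sequence. This holds in the initial calls. Whenever it holds, $G[C]$ is a connected bipartite graph with no path on four vertices, and so it is a star. Querying the center replaces its owner's only member of $C$ by children of a single sequence, which preserves the claim.

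Hence no stage is run, nothing is frozen, and the decomposition is exact. The tree consists of the root and at most $N$ runs, each of size $O(N^3)$. ∎

## E Regret Minimization Algorithm

*Proof of Theorem 2.* Run exponential weights over the set $\mathcal P$ of pure points, charging $x$ the loss $\langle\ell^t,Px\rangle\in[-1,1]$. Output the image under $P$ of the mean point. It lies in $\Xi$ by Proposition 1.

The mean can be computed in two passes. Let $\eta$ be the current learning rate and $c:=P^\top\sum_{\tau<t}\ell^\tau$. Going up the tree, define $Y_u$ as $e^{-\eta c[u]}$ times

- $1$ at a leaf,
- the sum of the children's values at a query or freeze node, and
- the product of the children's values at a split node.

By induction, $Y_u$ is the total exponential weight of the pure points of the subtree at $u$. Going down, each query or freeze node divides its mass among its children in proportion to their values, and each split node copies its mass. Both passes, and the products with $P$ and $P^\top$, take linear time.

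A pure point queries each information set at most once. For each $j$, the reached freeze nodes that are $j$-th on their branch have disjoint nonempty sets $D(C)$, so there are at most $N$ of them. A pure point is therefore specified by at most $N+2\lambda N$ successive choices, each among at most $N+L$ options. Since $n\le N$, this gives

$$\log|\mathcal P|=O\big(N\log^2(N/\epsilon)\big).$$

With learning rate $\sqrt{\ln|\mathcal P|/t}$ at time $t$, the standard bound for exponential weights gives regret $O(\sqrt{NT}\log(N/\epsilon))$ against every point of $P\mathcal X$. This finishes the exact case.

In general, Lemma 1 gives for each $\xi\in\Xi$ a point $Px$ with

$$\langle\ell^t,Px-\xi\rangle=\epsilon\langle\ell^t,\zeta-\xi\rangle\le2\epsilon$$

for every $t$. Summing over $t$ proves the theorem. ∎

## F Proofs for Section 5

*Proof of Theorem 3.* Part 1 of Theorem 1 shows that (a) implies (b). Lemma 1 shows that (b) implies (c). Proposition 2, with $\epsilon=1/(100r)$, shows that (c) implies (a).

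To obtain (d) from (a), apply Theorem 2 with accuracy $\epsilon/4$ and a horizon polynomial in $N/\epsilon$.

Now assume (d) and the circuit lower bound. Fix a game in the class and an integer $r\ge1$. Let $k=\kappa(r)$, and let $\Lambda$ be the map of Appendix C. Given nonnegative edge weights $\omega$ on $[k]$ summing to $1$, run the regret minimizer with $\epsilon=1/(1200r)$ on the constant loss

$$\ell=-\Lambda^\top\omega/(12r),$$

whose $\ell_1$ norm is at most $1$. By (3), the average iterate $\bar\xi$ satisfies

$$\operatorname{maxcut}(\omega)-1/100\le\langle\omega,\Lambda\bar\xi\rangle\le\operatorname{maxcut}(\omega).$$

This approximates the maximum cut within a factor $50/49$. Hard-wiring the game and $\Lambda$ gives a circuit for this task, for weights of bit length polynomial in $k\le N$, of size $2^{(r\log N)^{O(1)}}$.

Approximating the value of maximum cut within any constant factor below $17/16$ is NP-hard (Håstad, 2001). Under the assumed lower bound, such a circuit has size $2^{k^{\Omega(1)}}$ for all large $k$. Hence $k\le(r\log N)^{O(1)}$, which is (a). ∎

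*Proof of Proposition 3.* Take $k$ branch sets of radius at most $r$ in a parallel set. Let $B_1$ be one whose largest cube has the smallest side, and call that side $\tau$. Every branch set then has a cube of side at least $\tau$. Fix a point $o$ in the cube of the center of $B_1$.

For each $j$, there is a path of at most $3r+1$ edges from the center of $B_1$, first inside $B_1$ and then inside $B_j$, to a member of $B_j$ whose cube has side at least $\tau$. Stop at the first such member $I_j$. All earlier cubes on the path have side at most $\tau$, and consecutive cubes intersect.

So the cube of $I_j$ contains a point within $\ell_\infty$ distance $(3r+1)\tau$ of $o$. It therefore contains a cube of side $\tau$ lying entirely within distance $(3r+2)\tau$ of $o$. No point lies in more than $b$ of these $k$ cubes. Comparing volumes gives $k\tau^\nu\le b\,((6r+4)\tau)^\nu$. ∎
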